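# The Optimal Rate Exponent for Solving Pseudo-monotone Variational Inequalities in Infinite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Many projection methods have been proposed for pseudo-monotone variational inequalities in Banach spaces without a Lipschitz condition. We determine, up to a subpolynomial factor, how fast such problems can be solved. Let $E$ be an infinite-dimensional real Banach space, and let $q_E$ be the infimum of the power types of the moduli of convexity of its equivalent norms. Consider pseudo-monotone operators on the unit ball with a concave modulus of continuity $\omega$. Every method, deterministic or randomized, that evaluates the operator at $N$ points of a bounded set has worst-case expected gap at least $\frac18\omega(N^{-1/q_E-o(1)})$. If $E$ is superreflexive, then for every $q>q_E$ a strongly convergent projection method attains the gap $O(\omega(N^{-1/q}))$ without knowing $\omega$. If $E$ is not superreflexive, even Lipschitz problems require exponentially many evaluations. We also give an application to pseudo-monotone equilibrium problems.

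**Keywords** Variational inequality · Pseudo-monotone operator · Projection method · Oracle complexity · Martingale type · Banach space

**Mathematics Subject Classification** 65K15 · 47J25 · 90C60 · 46B07

## 1 Introduction

The existence theory of variational inequalities (VI) goes back to the work of Stampacchia and Hartman [1], and pseudo-monotone operators were introduced by Karamardian [2]. The extragradient method of Korpelevich [3] needs a Lipschitz constant. Iusem and Svaiter [4] removed this requirement by using a line search to find a half-space that contains the solutions. Iusem and Nasri [5] carried that approach to Banach spaces. Jolaoso, Taiwo, Alakoya and Mewomo [6] proposed a Bregman version for pseudo-monotone operators in reflexive spaces. Their analysis uses uniform continuity of the operator [6, Lemma 3.3] and gives no rate.

This leaves a basic question. What does it cost to solve a pseudo-monotone VI that is not Lipschitz continuous, and how does the cost depend on the space?

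Dang and Lan [7] obtained upper bounds for Lipschitz and Hölder operators when a strongly convex Bregman function is available. Their bound is of order $\varepsilon^{-2}$ in the Lipschitz case. The published lower bounds that we know concern convex minimization [8,9] or monotone operators (see, for example, [10]). They cannot give $\varepsilon^{-2}$, because monotone Lipschitz problems in Hilbert space need only about $\varepsilon^{-1}$ evaluations [11]. In general norms, martingale inequalities are known to govern online learning [12,13], and the related sequential fat-shattering dimension has recently been used for nonsmooth convex minimization [14].

In this paper, we answer the question for every infinite-dimensional space and every modulus of continuity. Let $\mathrm{Err}_N(E,\omega)$ be the best worst-case gap attainable on the unit ball with $N$ evaluations, as defined in Sect. 2. If $E$ is superreflexive and $q>q_E$, we prove that, for large $N$,

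$$\tfrac18\,\omega\Big((N+1)^{-1/q_E}e^{-c_0\sqrt{\log(N+1)}}\Big)\le \mathrm{Err}_N(E,\omega)\le c(E,q)\,\omega\big(N^{-1/q}\big),$$

where $c_0$ is an absolute constant. In every other space, $\mathrm{Err}_N(E,\omega)\ge\frac18\omega(c_1/\log(6N+6))$ with an absolute constant $c_1>0$.

The main work is the lower bound. A hard operator must keep its norm away from zero while its direction turns slowly. We obtain one by normalizing positive combinations of functionals that the method discovers one at a time. Normalization preserves pseudo-monotonicity, but it destroys regularity if these combinations suffer cancellation. In $\ell_p$, coordinate functionals avoid cancellation. A general space need not contain suitable copies of $\ell_p^n$, since martingale type can differ from Rademacher type [16]. We therefore build the functionals from martingales and remove the cancellation by averaging over random shifts at all scales (Lemmas 3.3 and 3.4).

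Three ingredients have well-known precedents. Hiding directions at random is standard in oracle lower bounds [17]. Our choice of an extremal martingale length follows the spirit of Maurey and Pisier [18]. Averaging over positions to obtain unconditionality goes back to Brunel and Sucheston [19].

## 2 Preliminaries

Throughout, $E$ is an infinite-dimensional real Banach space with closed unit ball $B$, and $C\subset B$ is nonempty, closed and convex. For $A:C\to E^*$ and $x\in C$, put

$$\operatorname{gap}(x)=\sup_{y\in C}\langle Ax,x-y\rangle\ge0 .$$

The solution set $VI(C,A)$ consists of the points with zero gap. The operator $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ that vanishes only at $0$. We say that $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous operator on a convex set has a modulus.

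**Definition 2.1** A deterministic *$N$-evaluation method* on $B$ chooses points $x_1,\dots,x_N$ and an output $x_{N+1}\in B$. Each $x_k$ is an arbitrary function of $Ax_1,\dots,Ax_{k-1}$. All the points lie in a ball $DB$, where $D\ge1$ may depend on the method. A randomized method is a random choice of deterministic methods with a common $D$.

We write $\mathrm{Err}_N(E,\omega)$ for the infimum, over methods with $D=1$, of the worst expected gap of the output. The worst case is over pseudo-monotone $A:B\to E^*$ with modulus $\omega$ and $VI(B,A)\ne\emptyset$.

**Definition 2.2** The number $q_E\in[2,\infty]$ is the infimum of those $q\ge2$ for which $E$ has an equivalent norm with modulus of convexity at least $ct^q$, for some $c>0$. We set $q_E=\infty$ if there is no such $q$.

By the Enflo–Pisier theorem, $q_E<\infty$ if and only if $E$ is superreflexive [15,16]. If an equivalent norm has power type $q$, then a multiple $f$ of its $q$-th power satisfies

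$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac12\|x-y\|^q,\qquad x,y\in E. \tag{1}$$

Such an $f$ therefore exists for every $q>q_E$.

All probability spaces in our constructions are finite. An *$M$-sum* is a random vector $Y=\xi_1+\dots+\xi_M$, where $(\xi_t)$ is an $E^*$-valued martingale difference sequence with $\|\xi_t\|\le1$. Let $\tau_M$ be the supremum of $\mathbb E\|Y\|$ over all $M$-sums. The symbols $\epsilon_i$ denote independent uniform signs.

**Lemma 2.1** ([15, Sect. 3]; see also [12,13]) *If $2<q<\infty$ and the sequence $\tau_M/M^{1-1/q}$ is bounded, then $q_E\le q$.*

**Lemma 2.2** (Dvoretzky; Maurey and Pisier [18]; see [20, Chap. 9]) *The space $E^*$ contains a 2-isomorphic copy of every $\ell_2^k$. Moreover, either $E^*$ contains a 2-isomorphic copy of every finite-dimensional normed space, or it has finite cotype. In the latter case, there are $\kappa,\gamma>0$ such that*

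$$\mathbb E\Big\|\sum_{l=1}^L\epsilon_lv_l\Big\|\ge\kappa L^{\gamma-1}\sum_{l=1}^L\|v_l\|\qquad\text{for all } L\ge1\text{ and } v_1,\dots,v_L\in E^*.$$

**Lemma 2.3** ([20, Chaps. 4 and 6], [21]) *Let $\Phi$ be a seminorm.*

(i) *(Contraction) If $|a_i|\le|b_i|$, then $\mathbb E\Phi(\sum\epsilon_ia_iv_i)\le\mathbb E\Phi(\sum\epsilon_ib_iv_i)$.*

(ii) *(Symmetrization) If the $X_i$ are independent, then $\mathbb E\Phi(\sum(X_i-\mathbb EX_i))\le2\mathbb E\Phi(\sum\epsilon_iX_i)$.*

(iii) *If the $X_i$ are independent and centered in $E^*$, and $\|X_i\|\le U$, then*

$$\operatorname{Var}\Big\|\sum X_i\Big\|\le2\sup_{x\in B}\sum\mathbb E\langle X_i,x\rangle^2+8U\,\mathbb E\Big\|\sum X_i\Big\|.$$

The next estimate is a simple relative of the tail bounds in [13].

**Lemma 2.4** *Every $M$-sum $Y$ satisfies $\mathbb E\langle Y,x\rangle^2\le M\|x\|^2$ for $x\in E$, and $\mathbb E(\|Y\|-\tau_M)_+^2\le M$.*

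*Proof* The first bound follows from orthogonality of martingale differences. For the second, let $u_k(v)$ be the supremum of $\mathbb E\|v+Y'\|$ over all $k$-sums $Y'$, with $u_0(v)=\|v\|$. Each $u_k$ is 1-Lipschitz. Concatenating martingales gives $\mathbb Eu_k(v+\xi)\le u_{k+1}(v)$ for every centered $\xi$ with $\|\xi\|\le1$.

Hence $u_{M-t}(\xi_1+\dots+\xi_t)$ is a supermartingale that starts at $\tau_M$ and ends at $\|Y\|$. Its increments have conditional variance at most 1. Thus $\|Y\|-\tau_M$ is bounded above by a sum of martingale differences whose second moment is at most $M$. □

## 3 Main Results

We first state a projection method and estimate its rate. We then show that no method has a better exponent.

Let $E$ be superreflexive. Let $f:E\to\mathbb R$ be continuous, convex and bounded on $C$, and suppose that it satisfies (1) with some $q\ge2$. Let $A:C\to E^*$ be continuous and pseudo-monotone, with $VI(C,A)\neq\emptyset$.

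**Algorithm 3.1**

**Step 0:** Set $C_1=C$, $x_1=\operatorname{argmin}_Cf$, $r_1=1$ and $n=1$.

**Step 1:** Choose $y_n\in\operatorname{argmin}\{\langle Ax_n,y\rangle: y\in C,\ \|y-x_n\|\le r_n\}$.

**Step 2:** Compute

$$C_{n+1}=\{z\in C_n:\langle Ay_n,z-y_n\rangle\le0\},\qquad x_{n+1}=\operatorname{argmin}_{C_{n+1}}f .$$

**Step 3:** If $\|x_{n+1}-x_n\|\le r_n/2$, call the iteration *successful*, record $y_n$ and set $r_{n+1}=r_n/2$. Otherwise set $r_{n+1}=r_n$. Increase $n$ by one and return to Step 1.

**Remark 3.1** Each iteration evaluates $A$ twice, and no modulus is supplied. If $f$ is a Bregman distance $D_h(\cdot,u)$, then $x_n$ is the Bregman projection of $u$ onto $C_n$. Keeping all the half-spaces is the device of shrinking projection methods [22,23].

**Lemma 3.1** *Algorithm 3.1 is well defined, and $VI(C,A)\subset C_n$ for all $n$. Moreover,*

(i) *$\|z-x_n\|^q\le f(z)-f(x_n)$ for all $z\in C_n$;*

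(ii) *at a successful iteration, $\operatorname{gap}(y_n)\le8\|Ay_n-Ax_n\|$.*

*Proof* If $p\in VI(C,A)$, pseudo-monotonicity gives $\langle Ay_n,p-y_n\rangle\le0$. Hence $p\in C_n$ for all $n$, and the minimizers exist by weak compactness. Part (i) follows from (1) and $f(x_n)\le f((x_n+z)/2)$.

For (ii), let $w\in C$, $t=r_n/4$ and $z=(1-t)x_{n+1}+tw$. Then $z\in C$ and $\|z-x_n\|\le r_n$. So $\langle Ax_n,z-y_n\rangle\ge0$ and $\|z-y_n\|\le2r_n$. Since $x_{n+1}\in C_{n+1}$, we obtain

$$-2r_n\|Ay_n-Ax_n\|\le\langle Ay_n,z-y_n\rangle\le t\langle Ay_n,w-y_n\rangle. \tag{2}$$

Dividing by $t$ proves (ii). □

**Theorem 3.1** *Under the above assumptions, $\{x_n\}$ converges strongly to the minimizer of $f$ over $VI(C,A)$. Put $\Gamma=1+2^q(\sup_Cf-\inf_Cf)$. If $A$ has modulus $\omega$ and $N\ge2\Gamma$, then the last point recorded within $N$ evaluations has gap at most $16\,\omega((2\Gamma/N)^{1/q})$.*

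*Proof* The numbers $f(x_n)$ are nondecreasing. By Lemma 3.1(i), an unsuccessful iteration with $r_n\ge2^{-j}$ increases $f(x_n)$ by at least $2^{-(j+1)q}$. At most $j+1\le2^{jq}$ successful iterations have $r_n\ge2^{-j}$. Hence the success with radius $2^{-j}$ occurs within the first $\Gamma2^{jq}$ iterations.

Take the largest $j\ge0$ with $2\Gamma2^{jq}\le N$. By Lemma 3.1(ii) and concavity, the last recorded point has gap at most $8\omega(2^{-j})\le16\,\omega((2\Gamma/N)^{1/q})$.

For $k\ge n$ we have $\|x_k-x_n\|^q\le f(x_k)-f(x_n)$. Thus $x_n$ converges to some $\bar x\in C$. Since $r_n\to0$, also $y_n\to\bar x$. Passing to the limit in Lemma 3.1(ii) along the successful iterations gives $\bar x\in VI(C,A)$. Finally, Lemma 3.1(i) yields $\|p-\bar x\|^q\le f(p)-f(\bar x)$ for every $p\in VI(C,A)$. □

For the lower bound, $E$ is again arbitrary and $C=B$. We isolate the property of the space that is needed.

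**Definition 3.1** Let $n\ge1$, $\delta>0$ and $K\ge1$. The space $E$ has *property $H(n,\delta,K)$* if, for every $\eta>0$, there is a finitely valued random sequence $g_1,\dots,g_n$ in the unit ball of $E^*$ with the following properties.

- **(H1)** In every realization, $\|\sum P_ig_i\|\ge\delta\sum P_i$ whenever all $P_i\ge0$.
- **(H2)** In every realization, $\|\sum c_ig_i\|\le K\|\sum P_ig_i\|$ whenever all $|c_i|\le P_i$.
- **(H3)** $\mathbb E\langle g_i,x\rangle^2\le\eta$ whenever $x$ is a $B$-valued function of $g_1,\dots,g_{i-1}$.

The property persists when $n$ or $\delta$ decreases, or when $K$ increases.

**Lemma 3.2** *Suppose that $E$ has property $H(N+1,\delta,K)$, and put $\rho=\delta/(9K\log(6N+6))$. For every modulus $\omega$ and every $N$-evaluation method, there is an operator $A:E\to E^*$ such that:*

(i) *$A$ is pseudo-monotone and has modulus $\omega$ on all of $E$;*

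(ii) *$A$ vanishes at a point of $B$;*

(iii) *the expected gap of the output is at least $\omega(\rho)/8$.*

*Proof* Put $n=N+1$ and $\sigma=\delta/(3\log6n)$, so that $\rho=\sigma/(3K)$. Take $g_1,\dots,g_n$ from Definition 3.1 with $\eta=\sigma^2/(2nD^2)$. For each realization, define

$$w_i(x)=e^{1+\langle g_i,x\rangle/\sigma},\qquad F_k=\sum_{i\le k}w_i,\qquad P_i=\min\{F_i,1\}-\min\{F_{i-1},1\},$$

where $F_0=0$. Put $s=\min\{F_n,1\}=\sum P_i$ and $V=\sum P_ig_i$. Since $P_1>0$, (H1) shows that $V$ never vanishes. Set

$$Ax=\frac{\omega(\rho)}2\,\big(2s(x)-1\big)_+\,\frac{V(x)}{\|V(x)\|}. \tag{3}$$

*Pseudo-monotonicity.* Let $t_i(x)=P_i(x)/w_i(x)$. The vector $t(x)$ has the form $(1,\dots,1,a,0,\dots,0)$ with $0<a\le1$, so any two such vectors are comparable coordinatewise. Also, $s(x)<1$ implies $t(x)=(1,\dots,1)$. The function $h_x(y)=\sum t_i(x)w_i(y)$ is convex, with

$$h_x(x)=s(x),\qquad \nabla h_x(x)=V(x)/\sigma .$$

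Suppose that $\langle Ay,y-x\rangle<0$. Then $s(y)>1/2$, and convexity gives $h_y(x)>s(y)$. There are two cases.

- If $t(x)\ge t(y)$, then $s(x)\ge h_y(x)>s(y)$. Thus $s(y)<1$, so $t(y)=t(x)=(1,\dots,1)$. Hence $h_x(y)=s(y)<s(x)$.
- Otherwise $t(x)\le t(y)$ and $t(x)\neq t(y)$. Then $s(x)=1$ and $h_x(y)<h_y(y)\le s(x)$.

In both cases $s(x)>1/2$ and $h_x(y)<h_x(x)$. Convexity now gives $\langle Ax,y-x\rangle<0$, which proves pseudo-monotonicity.

*Continuity.* Consider a segment with unit direction $v$. Each $F_k$ is real analytic along it. The segment therefore splits into finitely many pieces, on each of which the first index $k$ with $F_k\ge1$ is constant or does not exist. If it exists, then $P_i=w_i$ for $i<k$ and $P_k=1-F_{k-1}$, and the derivative of $V$ along the piece satisfies

$$\sigma V'=\sum_{i<k}P_i\langle g_i,v\rangle g_i-\Big\langle\sum_{i<k}P_ig_i,v\Big\rangle g_k .$$

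If it does not exist, only the first sum is present, taken over all $i$. By (H2), each term has norm at most $K\|V\|$. Thus $\|V'\|\le2K\|V\|/\sigma$, and $V/\|V\|$ is $4K/\sigma$-Lipschitz.

The function $s$ is $1/\sigma$-Lipschitz. So $(2s-1)_+V/\|V\|$ has norm at most 1 and Lipschitz constant at most $6K/\sigma=2/\rho$. By concavity of $\omega$,

$$\|Ax-Ay\|\le\omega(\rho)\min\{1,\|x-y\|/\rho\}\le\omega(\|x-y\|).$$

*The gap.* By (H1) and the minimax theorem, $\sup_{x\in B}\min_i\langle g_i,x\rangle\ge\delta$. Choose $z$ with $\|z\|\le1/2$ and $\langle g_i,z\rangle\le-\delta/3$ for all $i$. Then $F_n(z)\le e/6<1/2$, so $Az=0$. Pseudo-monotonicity gives $\langle Ax,x-z\rangle\ge0$. Hence, for $x\in B$,

$$\operatorname{gap}(x)=\langle Ax,x\rangle+\|Ax\|\ge\|Ax\|/2. \tag{4}$$

*The run of the method.* Let $A^{(k)}$ be the operator (3) built from $g_1,\dots,g_k$ alone, with the same $\sigma$ and $\rho$. If $\langle g_k,x\rangle\ge-\sigma$, then $F_k(x)\ge1$. In that case,

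$$Ax=A^{(k)}x\qquad\text{and}\qquad\|Ax\|=\omega(\rho)/2. \tag{5}$$

Fix a deterministic method, and run it with its $k$-th query $x_k$ answered by $A^{(k)}x_k$. Each $x_k$, including the output $x_n$, is a function of $g_1,\dots,g_{k-1}$. By (H3) and Chebyshev's inequality, with probability at least $1-nD^2\eta/\sigma^2=1/2$ we have $\langle g_k,x_k\rangle\ge-\sigma$ for all $k\le n$.

On this event, (5) shows inductively that the run coincides with the run on $A$. By (4) and (5), the output has gap at least $\omega(\rho)/4$. So the gap, averaged over the finitely many realizations of $A$, is at least $\omega(\rho)/8$. The same average bound holds for a randomized method, and some realization attains it. □

It remains to verify property $H$. The next lemma is the source of (H2). It shows that random shifts and signs make an arbitrary seminorm nearly monotone on nonnegative vectors.

Let $m\ge2$, $d\ge1$, $n=m^d$ and $L\ge1$. Consider real arrays with $L$ rows and $n$ columns. For $0\le j\le d$, divide each row into consecutive intervals of length $m^j$, called *$j$-cells*. For $j\ge1$, a $j$-cell consists of $m$ cells of level $j-1$, its *children*, numbered $1,\dots,m$. We use three kinds of linear operators on arrays.

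- $Q_j$ replaces the entries in each $j$-cell by their average.
- $R_j$ multiplies each $j$-cell by its own independent random sign.
- $S_j$, for $j\geq1$, draws an independent uniform $b\in\{-m+1,\dots,m\}$ in each $j$-cell. It translates the content of child $a$ to child $a+b$, and discards that content if $a+b\notin\{1,\dots,m\}$. Children that receive nothing are filled with zeros.

All these random operators are independent. Put $U_j=S_d\cdots S_{j+1}$, with $U_d$ the identity. The operator $U_j$ either discards a given $j$-cell or translates it onto a $j$-cell of the same row. The surviving cells stay distinct and keep their order. Each child is sent to each position with probability $1/(2m)$, so

$$\mathbb E\,S_jQ_{j-1}=\tfrac12Q_j. \tag{6}$$

**Lemma 3.3** *Let $\Phi$ be a seminorm on arrays. Put $\Psi_k(c)=\mathbb E\Phi(R_kU_0c)$ and $\Psi=\max_{0\le k\le d}\Psi_k$. If $|c|\le P$ entrywise, then*

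$$\Psi(c)\le(1+2md)\Psi(P),\qquad \Psi(P)\ge2^{-d}\,\mathbb E\Phi(R_dQ_dP).$$

*Proof* Put $W_j(c)=\mathbb E\Phi(R_jU_jQ_jc)$. Conditioning on $U_j$ and applying Lemma 2.3(i) gives $W_j(c)\le W_j(P)$. By (6), $\mathbb E\,S_j\cdots S_1P=2^{-j}Q_jP$, so Jensen's inequality gives $\Psi_j(P)\ge2^{-j}W_j(P)$. The case $j=d$ is the second assertion. We have also shown that

$$W_j(c)\le2^j\Psi(P),\qquad 0\le j\le d. \tag{7}$$

Fix $k$, and put $a_j=\mathbb E\Phi(R_kU_jQ_jc)$ for $0\le j\le k$. Then $a_0=\Psi_k(c)$ and $a_k=W_k(c)$.

Let $1\le j\le k$. The array $X=S_jQ_{j-1}c$ has mean $\frac12Q_jc$, and its restrictions to distinct $j$-cells are independent. Since $a_{j-1}=\mathbb E\Phi(R_kU_jX)$, Lemma 2.3(ii) yields

$$a_{j-1}\le\tfrac12a_j+2\,\mathbb E\Phi(R_kU_jR_j'X),$$

where $R_j'$ is an independent copy of $R_j$. The signs of $R_k$ are constant on $j$-cells, and $U_j$ sends surviving $j$-cells to distinct $j$-cells. Hence $R_kU_jR_j'$ has the same law as $R_jU_j$, and the last expectation equals $\mathbb E\Phi(R_jU_{j-1}Q_{j-1}c)$.

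Split the array $U_{j-1}Q_{j-1}c$ into $m$ parts, according to the number of the child within its $j$-cell. On each part, $R_j$ gives independent signs to the $(j-1)$-cells. By Lemma 2.3(i), each part contributes at most $W_{j-1}(c)$. Using (7), we get

$$2^{-(j-1)}a_{j-1}\le2^{-j}a_j+2m\Psi(P).$$

Summing over $j$ and applying (7) to $a_k$ gives $\Psi_k(c)\le(1+2mk)\Psi(P)$. □

**Lemma 3.4** *Let $2\le q<\infty$ and $1/p+1/q=1$.*

(a) *If $E^*$ contains a 2-isomorphic copy of every $\ell_p^k$, then $E$ has property $H(n,\frac12n^{-1/q},2)$ for all $n$.*

(b) *If $q=2$ or $2<q<q_E$, then for all $m\ge2$, $d\ge1$ and $n=m^d$, the space $E$ has property*

$$H\Big(n,\ \frac{n^{-1/q}}{16(d+1)2^d},\ 11md^2\Big).$$

*Proof* (a) Choose $v_{ij}\in E^*$, for $i\le n$ and $j\le k$, such that $\frac12\|c\|_p\le\|\sum c_{ij}v_{ij}\|\le\|c\|_p$ for all $c$. Put $g_i=v_{iJ_i}$, where the $J_i$ are independent and uniform. Properties (H1) and (H2) are immediate. For $x\in B$ we have $\sum_j|\langle v_{ij},x\rangle|^q\le1$. So the expectation in (H3) is at most $k^{-2/q}$, which is small for large $k$.

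(b) By (a) and Lemma 2.2, we may assume that $2<q<q_E$ and that $E^*$ has finite cotype. Put $\beta=1-1/q>1/2$. The integers $m$ and $d$ are fixed. We shall choose $L$ large, and then $M$ large.

*Extremal martingales.* Let $\theta_M$ be the supremum of $\mathbb E\|\sum_{l=1}^L\epsilon_lY_l\|$ over independent $M$-sums $Y_1,\dots,Y_L$. Then $\theta_M\ge\tau_M$, and Lemma 2.2 gives

$$\theta_M\ge\kappa L^\gamma\tau_M. \tag{8}$$

By Lemma 2.1, the sequence $\theta_M/M^\beta$ is unbounded. So there are arbitrarily large $M\ge n$ such that

$$\theta_j\le(j/M)^\beta\theta_M\qquad\text{for all } j\le M. \tag{9}$$

We use only these $M$. Taking $j=1$ gives $\theta_M\ge M^\beta$, and hence $\sqrt M/\theta_M\to0$.

Choose independent $M$-sums with $\mathbb E\|\sum\epsilon_lY_l\|\ge\theta_M/2$. Cut $\{1,\dots,M\}$ into $n$ consecutive intervals of length at most $\lceil M/n\rceil$. Let $b_{li}$ be the sum of the increments of $Y_l$ over the $i$-th interval. For an array $c$, put $\Xi c=\sum_{l,i}c_{li}b_{li}$. We apply Lemma 3.3 to the seminorm $\Phi(c)=\mathbb E\|\Xi c\|$.

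For $c\in\mathbb R^n$, let $\hat c$ be the array with every row equal to $c$. Define the random linear map

$$Z(c)=\sum_{k=0}^d\Xi^{(k)}R_kU_0^{(k)}\hat c ,$$

where the $\Xi^{(k)}$ and $U_0^{(k)}$ are independent copies of $\Xi$ and $U_0$, all independent of one another and of the signs.

*Expected norms.* Put $\mu(c)=\mathbb E\|Z(c)\|$. The $d+1$ terms of $Z(c)$ are independent and symmetric, so $\Psi(\hat c)\le\mu(c)\le(d+1)\Psi(\hat c)$. Set

$$K_0=(d+1)(1+2md),\qquad\lambda=\frac{\theta_M}{2^{d+1}n},\qquad\Lambda=2(d+1)n^{-\beta}\theta_M .$$

For a probability vector $P\in\mathbb R^n$, all entries of $Q_d\hat P$ equal $1/n$. Lemma 3.3 therefore gives

$$\mu(P)\ge\lambda,\qquad \mu(c)\le K_0\mu(P)\quad\text{if } |c|\le P. \tag{10}$$

Let $e_i$ be a coordinate vector. Each row of $U_0\hat e_i$ has at most one nonzero entry, which equals 1, and different rows receive independent signs. By (9),

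$$\mu(e_i)\le(d+1)\theta_{\lceil M/n\rceil}\le\Lambda. \tag{11}$$

In particular, $\lambda\le\Lambda$, and $\mu(c)\le\Lambda$ whenever $\|c\|_1\le1$.

*Concentration.* Fix $c$ with $\|c\|_1\le1$. The vector $Z(c)$ is a sum of $L'=(d+1)L$ independent symmetric vectors $X_\alpha$, one for each row of each copy. Given the shifts and signs, each $X_\alpha$ is an $M$-sum.

Let $X'_\alpha=X_\alpha$ if $\|X_\alpha\|\le2\tau_M$, and $X'_\alpha=0$ otherwise. These vectors are still symmetric. Since $\|X_\alpha-X'_\alpha\|\le2(\|X_\alpha\|-\tau_M)_+$, Lemma 2.4 gives $\mathbb E\|X_\alpha-X_\alpha'\|^2\le4M$. Thus $\|Z(c)\|$ and $\|\sum X'_\alpha\|$ differ by at most $2L'\sqrt M$ in $L^2$. By Lemmas 2.3(iii) and 2.4,

$$\operatorname{Var}\Big\|\sum X'_\alpha\Big\|\le2L'M+16\tau_M\big(\Lambda+2L'\sqrt M\big).$$

Using (8) and $\Lambda\le2(d+1)\theta_M$, we conclude that, for fixed $L$,

$$\limsup_{M\to\infty}\frac{\operatorname{Var}\|Z(c)\|}{\theta_M^2}\le\frac{32(d+1)}{\kappa L^\gamma}. \tag{12}$$

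The ratios $\lambda/\theta_M$ and $\lambda/\Lambda$ do not depend on $L$ or $M$. Fix a finite $\lambda/(12\Lambda)$-net of the unit ball of $\ell_1^n$ that contains every $e_i$. By (12) and Chebyshev's inequality, we can fix $L$ so that the following event $\mathcal G$ has probability at least $1/2$ for all large $M$ satisfying (9):

$$\big|\,\|Z(c)\|-\mu(c)\big|\le\lambda/4\qquad\text{for all } c\text{ in the net}.$$

On $\mathcal G$, (11) gives $\|Z(e_i)\|\le2\Lambda$. So $c\mapsto\|Z(c)\|-\mu(c)$ is $3\Lambda$-Lipschitz on $\ell_1^n$, and its absolute value is at most $\lambda/2$ on the whole unit ball. For a probability vector $P$ and $|c|\le P$, (10) now gives

$$\|Z(P)\|\ge\frac{\mu(P)}2\ge\frac\lambda2,\qquad\|Z(c)\|\le\Big(K_0+\frac12\Big)\mu(P)\le(2K_0+1)\|Z(P)\|. \tag{13}$$

*The functionals.* Put $g_i=Z(e_i)/(2\Lambda)$, and condition on $\mathcal G$. Then $\|g_i\|\le1$. By (13) and homogeneity, (H1) and (H2) hold with

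$$\delta=\frac\lambda{4\Lambda}=\frac{n^{-1/q}}{16(d+1)2^d},\qquad K=2K_0+1\le11md^2 .$$

To check (H3), let $x$ be a $B$-valued function of $g_1,\dots,g_{i-1}$, extended by zero where it is undefined. Work first without conditioning on $\mathcal G$, and fix the shifts and signs.

The vector $Z(e_i)$ is a sum of at most $L'$ signed blocks, taken from different martingales. Let $b$ be one of these blocks. Shifts preserve order, so $Z(e_1),\dots,Z(e_{i-1})$ use only earlier blocks of the martingale containing $b$. Thus $x$ depends only on the past of that martingale and on the other, independent, martingales. Orthogonality of the increments gives $\mathbb E\langle b,x\rangle^2\le M$. Therefore

$$\mathbb E\big[\langle g_i,x\rangle^2\mid\mathcal G\big]\le\frac{2L'^2M}{(2\Lambda)^2}.$$

The right-hand side tends to zero as $M\to\infty$, which proves (H3). □

We can now prove the main theorem.

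**Theorem 3.2** *There are absolute constants $c_0,c_1>0$ with the following property. Let $E$ be an infinite-dimensional real Banach space, let $\omega$ be a modulus and let $N\ge1$. Put*

$$\rho_N=\begin{cases}(N+1)^{-1/q_E}\,e^{-c_0\sqrt{\log(N+1)}}, & \text{if } E\text{ is superreflexive},\\[2pt] c_1/\log(6N+6), & \text{otherwise}.\end{cases}$$

*For every $N$-evaluation method on $B$, there is an operator $A:E\to E^*$ for which the expected gap of the output is at least $\omega(\rho_N)/8$. This operator is pseudo-monotone with modulus $\omega$ on all of $E$, and it has a zero in $B$. Consequently:*

(i) *If $E$ is superreflexive and $q>q_E$, then for all large $N$,*

$$\tfrac18\omega(\rho_N)\le\mathrm{Err}_N(E,\omega)\le c(E,q)\,\omega(N^{-1/q}).$$

*In particular, for $\omega(t)=t^\nu$ with $0<\nu\le1$, we have $\mathrm{Err}_N(E,\omega)=N^{-\nu/q_E+o(1)}$.*

(ii) *If $E$ is not superreflexive and $\omega(t)=t$, then $\mathrm{Err}_N(E,\omega)\le\varepsilon$ requires $N+1\ge\frac16e^{c_1/(8\varepsilon)}$.*

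*Proof* Put $n=N+1$. Suppose first that $q_E<\infty$. Take

$$d=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad m=\lceil n^{1/d}\rceil .$$

Then $n\le m^d\le2^dn$ and $2\le m\le2^{d+1}$. If $q_E=2$, take $q=2$. Otherwise choose $q\in\,]2,q_E[$ with $n^{-1/q}\ge\frac12n^{-1/q_E}$. By Lemma 3.4(b), $E$ has property $H(n,\delta,K)$ with

$$\delta=\frac{n^{-1/q_E}}{32(d+1)2^{3d/2}},\qquad K=22d^22^d .$$

For a suitable absolute constant $c_0$, the number $\rho$ in Lemma 3.2 is at least $n^{-1/q_E}e^{-c_0\sqrt{\log n}}$.

Suppose next that $q_E=\infty$. Apply Lemma 3.4(b) with $d=1$, $m=n$, and $q>2$ so large that $n^{-1/q}\ge1/2$. This gives (H1) with $\delta=1/128$, together with (H3). Then (H2) holds with $K=128$, because

$$\Big\|\sum c_ig_i\Big\|\le\sum P_i\le128\,\Big\|\sum P_ig_i\Big\|.$$

Lemma 3.2 gives the assertion with $c_1=1/(9\cdot128^2)$.

The upper bound in (i) follows from Theorem 3.1 and concavity of $\omega$. Letting $q\downarrow q_E$ gives the exponent for $\omega(t)=t^\nu$. Part (ii) is a rearrangement of the lower bound. □

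**Remark 3.2** The lower bound allows evaluations outside the feasible set, unlimited memory and exact solution of any auxiliary problem. It also applies to the common solution problem of [6], on taking the identity as the fixed point mapping.

## 4 Application to Equilibrium Problems

Let $\varphi:C\times C\to\mathbb R$ satisfy $\varphi(x,x)=0$ for all $x\in C$. The equilibrium problem asks for $x\in C$ such that $\varphi(x,w)\ge0$ for all $w\in C$. Its gap is $-\inf_{w\in C}\varphi(x,w)$. An evaluation at $x$ now returns the whole function $\varphi(x,\cdot)$.

**Assumption 4.1**

- (A1) The problem has a solution, and $\varphi(x,y)\ge0$ implies $\varphi(y,x)\le0$.
- (A2) Each function $\varphi(x,\cdot)$ is convex and lower semicontinuous.
- (A3) For all $x,y\in C$, the function $\varphi(x,\cdot)-\varphi(y,\cdot)$ is Lipschitz on $C$ with constant $\omega(\|x-y\|)$.

**Theorem 4.1** *Let $E$ and $f$ be as in Theorem 3.1, and let Assumption 4.1 hold. In Algorithm 3.1, replace the objective in Step 1 by $\varphi(x_n,\cdot)$, and set $C_{n+1}=\{z\in C_n:\varphi(y_n,z)\le0\}$. Then the strong convergence and the rate in Theorem 3.1 hold for the equilibrium problem. For $C=B$ and any infinite-dimensional $E$, the lower bounds of Theorem 3.2 also hold for this class of bifunctions.*

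*Proof* The sets $C_n$ are closed and convex by (A2), and they contain the solutions by (A1). With $w$, $t$ and $z$ as in the proof of Lemma 3.1, inequality (2) becomes

$$-2r_n\omega(r_n)\le\varphi(x_n,z)-\varphi(x_n,y_n)-2r_n\omega(r_n)\le\varphi(y_n,z)\le t\,\varphi(y_n,w).$$

The three inequalities use Step 1, (A3) and (A2), respectively. Hence a successful iteration has gap at most $8\omega(r_n)$.

The count of iterations and the convergence of $x_n$ and $y_n$ to a point $\bar x$ are unchanged. By (A3),

$$\varphi(\bar x,w)\ge\varphi(y_n,w)+\varphi(\bar x,y_n)-2\omega(\|\bar x-y_n\|).$$

Taking the lower limit along the successful iterations and using (A2) shows that $\bar x$ is a solution. It minimizes $f$ over the solution set, as before.

For the lower bounds, take $\varphi(x,y)=\langle Ax,y-x\rangle$ with $A$ from Theorem 3.2. This bifunction satisfies Assumption 4.1 and has the same gap. Its evaluation at $x$ is determined by $x$ and $Ax$. □

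## 5 Examples

**Example 5.1** Let $E$ be an infinite-dimensional space $L^p$ or $\ell_p$, with $1<p<\infty$, and put $q=\max\{p,2\}$. The norm of $E$ has power type $q$, and Lemma 3.4(a) applies with this $q$. For all large $N$,

$$\frac18\,\omega\Big(\frac{(N+1)^{-1/q}}{36\log(6N+6)}\Big)\le\mathrm{Err}_N(E,\omega)\le c(p)\,\omega(N^{-1/q}).$$

In $\ell_3$, the space used in [6, Example 5.2], $\nu$-Hölder pseudo-monotone problems therefore cost $\varepsilon^{-3/\nu}$ evaluations, up to logarithmic factors. In Hilbert space, the Lipschitz case costs $\varepsilon^{-2}$ up to logarithmic factors. The acceleration available for monotone operators [11] thus does not extend to pseudo-monotone ones.

**Example 5.2** The space $E=\big(\bigoplus_{k\ge1}\ell_\infty^k\big)_{\ell_2}$ is separable and reflexive, but not superreflexive. By Theorem 3.2(ii), some 1-Lipschitz pseudo-monotone problems on its unit ball require $e^{c/\varepsilon}$ evaluations, for an absolute constant $c>0$ and all small $\varepsilon$. Reflexivity alone therefore does not provide an efficient method.

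## 6 Conclusions

We have studied the number of operator evaluations needed to reduce the gap of a pseudo-monotone VI on the unit ball of an infinite-dimensional Banach space. The contributions are the following.

(i) In every superreflexive space and for every concave modulus $\omega$, the optimal gap lies between constant multiples of $\omega(N^{-1/q_E-o(1)})$ and $\omega(N^{-1/q})$, for each $q>q_E$. The lower bound includes randomized methods.

(ii) The upper bound is attained by a projection method that does not know $\omega$. This method converges strongly whenever the operator is continuous and pseudo-monotone and a solution exists.

(iii) Lipschitz pseudo-monotone problems have polynomial evaluation complexity if and only if the space is superreflexive. Otherwise, they need at least exponentially many evaluations. The same bounds hold for equilibrium problems under Assumption 4.1.

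Our bounds count evaluations only. They do not measure the cost of the subproblems in Algorithm 3.1, which keeps all its half-spaces. We do not know whether the factor $e^{-c_0\sqrt{\log(N+1)}}$ in Theorem 3.2 can be replaced by a negative power of $\log N$ in every superreflexive space.
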